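\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,left=35mm,right=35mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}{Assumptions}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bo}[1]{\boldsymbol{#1}}

\begin{document}

\title[Direct verification for an advertising MFG]{A Direct Proof of the
Verification Theorem for an Advertising Mean Field Game with Carryover Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the explicitly solvable Mean Field Game of optimal advertising
studied by Ricciardi and Rosestolato. The goodwill follows a linear equation
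with additive noise and distributed delay in the control, the utilities are
affine, the cost is quadratic, and the agents interact through their mean
goodwill. We give a short proof of the verification theorem which identifies
the value function on the infinite dimensional state space. Yosida
approximations, It\^o's formula and the Hamilton-Jacobi-Bellman equation are
replaced by one exchange of the order of integration, a device known from
control problems that are linear in the state. Finally, we deduce that the game
has exactly one equilibrium for each integrable initial state.
\end{abstract}

\maketitle

\section{Introduction}

Dynamic models of advertising go back to \cite{VW,NA}. Stochastic versions in
which the expenditure acts with a delay, the so-called carryover effect, were
studied in \cite{GM,GMS}, by means of the infinite dimensional representation
of \cite{VK}. When many firms are present, one can adopt the viewpoint of a
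planner (\cite{GMR}) or let the firms compete. The second choice leads to the
Mean Field Games (MFG) of \cite{LL,HMC}.

The competitive model is due to Ricciardi and Rosestolato \cite{RR}. In the
case that they solve, the goodwill of a firm evolves according to
\[
dX(s)=\Big[aX(s)+\gamma_0\eta(s)+b_0u(s)
+\int_{-d}^0b_1(\xi)u(s+\xi)\,d\xi\Big]ds+\sigma\,dW(s),
\]
where $\eta$ is the mean goodwill of the population. The utilities are affine
in $(X,\eta)$ and the cost is quadratic in $u$. Their main result,
\cite[Theorem~4.1]{RR}, states that the value function of the problem, lifted
to a Hilbert space $H$, is an explicit affine function
$v(t,\bo x)=\langle\bo h(t),\bo x\rangle+k(t)$.

The obstacle met in \cite{RR} is that $v$ need not be a classical solution of
the Hamilton-Jacobi-Bellman (HJB) equation: in general $\bo h$ is not
differentiable and does not take values in the domain of the adjoint of the
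generator. The proof given there replaces the generator by its Yosida
approximations, solves an MFG system for each of them, applies It\^o's formula
in $H$, and passes to the limit in the state process and in the solution of the
system. The affine example of \cite{GM} also rests on a verification theorem
obtained by approximation. For advertising models of Volterra type, \cite{GY}
relies on the theory of mild solutions of HJB equations, and \cite{Fo}, for a
compact control set, on backward stochastic equations.

In this note we prove the theorem of \cite{RR} without differentiating
anything. The number $\langle\bo h(\tau),\bo y\rangle$ is the discounted reward
produced by adding $\bo y$ to the state at time $\tau$, and the expected state
is a superposition of such additions. Fubini's theorem therefore removes the
state from the objective functional, and it only remains to complete a square.

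The device itself is not new. Boucekkine, Fabbri, Federico, Gozzi,
Loch-Temzelides and Ricci call it the Integral Transformation Method. They
prove it for deterministic, finite dimensional problems with infinite horizon
(\cite[Proposition~2.2]{ITM}), and they point out that it adapts to finite
horizon, uncertainty and infinite dimension. See \cite{BFFG} for an earlier
infinite dimensional use, and \cite[Section~6.1]{YA} for a related computation
in a Volterra problem. The formulas for $\bo h$ and $k$, and the final
completion of the square, come from \cite{RR}. Our contribution is to show that
this device replaces the entire approximation argument, with no additional
hypothesis. We use no result of \cite{RR} or \cite{ITM}.

\bigskip
The plan is the following. Section~\ref{sec_problem} presents the control
problem and its formulation in $H$. Section~\ref{sec_mfg} defines equilibria
and records the candidate solution. Section~\ref{sec_verification} contains the
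verification theorem. Its proof needs only the definitions and the formula
\eqref{mean} for the expected state. Propositions~\ref{prop_equiv}
and~\ref{prop_mean} serve to translate the result back to the delay equation
and to identify the equilibrium.

\section{The problem}\label{sec_problem}

Let $(\Omega,\mathcal F,(\mathcal F_s)_{s\ge0},\mathbb P)$ satisfy the usual
conditions, and let $W$ be a real $(\mathcal F_s)$-Brownian motion. The
filtration may be the augmented filtration of $W$, as in \cite{RR}, or a larger
one. The set $\mathcal U$ of controls consists of the real progressively
measurable processes $u$ with $\E\int_0^Tu(s)^2ds<\infty$. We write
$\mathcal P_1(\R)$ for the probability measures on $\R$ with finite first
moment, with the Monge-Kantorovich distance.

\begin{hyp}\label{hp}
\leavevmode
\begin{enumerate}[a)]
\item $T,d,\beta>0$, $r\ge0$, and
$a,b_0,\sigma,\alpha,\gamma_0,c_T,\sigma_T,\theta_T\in\R$;
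\item $b_1,\delta\in L^2([-d,0];\R)$;
\item $c,\sigma_0,\theta\colon[0,T]\to\R$ are continuous;
\item the distribution $\tilde m_0\colon[0,T]\to\mathcal P_1(\R)$ of the
population is continuous.
\end{enumerate}
\end{hyp}

These are the hypotheses of \cite[Theorem~4.1]{RR}, without the sign conditions
on $b_0$ and $b_1$, and they are in force from now on. The flow $\tilde m_0$
enters the problem only through the continuous function
\[
\eta(s)\coloneqq\int_\R x\,\tilde m_0(s)(dx).
\]
Given $t\in[0,T]$, $x\in\R$ and $u\in\mathcal U$, let $X^{t,x,u}$ be the
solution on $[t,T]$ of
\begin{equation}\label{SDDE}
\begin{cases}
\displaystyle dX(s)=\Big[aX(s)+\gamma_0\eta(s)+b_0u(s)
+\int_{-d}^0b_1(\xi)u(s+\xi)\,d\xi\Big]ds+\sigma\,dW(s),\\
X(t)=x,\qquad u(t+\xi)=\delta(\xi)\quad\text{for }\xi\in[-d,0).
\end{cases}
\end{equation}
With $X=X^{t,x,u}$, the objective functional is
\begin{multline}\label{J}
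J(t,x,u)=\E\bigg[\int_t^Te^{-r(s-t)}\Big(c(s)+\sigma_0(s)X(s)+\theta(s)\eta(s)
-\alpha u(s)-\beta u(s)^2\Big)ds\\
+e^{-r(T-t)}\Big(c_T+\sigma_TX(T)+\theta_T\eta(T)\Big)\bigg],
\end{multline}
and the value function is $V(t,x)\coloneqq\sup_{u\in\mathcal U}J(t,x,u)$.

\subsection{Formulation in a Hilbert space}

Let $H\coloneqq\R\times L^2([-d,0];\R)$, with its natural scalar product. The
two components of an element of $H$ carry the subscripts $0$ and $1$, and
functions on $[-d,0]$ are extended by zero to $(-\infty,-d)$. We put
\[
\bo e\coloneqq(1,0),\qquad\bo b\coloneqq(b_0,b_1),\qquad
\bo\gamma\coloneqq\gamma_0\bo e.
\]
For $\lambda\in\R$, the formula
\begin{equation}\label{semigroup}
e^{sA_\lambda}\bo x=\Big(e^{\lambda s}x_0
+\int_0^se^{\lambda(s-\rho)}x_1(-\rho)\,d\rho,\ x_1(\cdot-s)\Big),
\qquad s\ge0,
\end{equation}
defines a $C_0$-semigroup on $H$. Its generator is
$A_\lambda\bo x=(\lambda x_0+x_1(0),-x_1')$, on the set of $\bo x$ with
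$x_1\in W^{1,2}([-d,0])$ and $x_1(-d)=0$. We write $A\coloneqq A_a$ and
$e^{sA^*}=(e^{sA})^*$. The operator called $A+\Gamma$ in \cite{RR} is
$A_{a+\gamma_0}$.

Let $\bo x$ be a point of $H$ or, more generally, an integrable
$\mathcal F_t$-measurable $H$-valued random variable. The lifted state
$\bo X=\bo X^{t,\bo x,u}$ is the mild solution of
\[
d\bo X(s)=\big[A\bo X(s)+\eta(s)\bo\gamma+u(s)\bo b\big]ds
+\sigma\bo e\,dW(s),\qquad\bo X(t)=\bo x.
\]
Since $e^{sA}\bo e=e^{as}\bo e$, this means that, for $s\in[t,T]$,
\begin{equation}\label{mild}
\bo X(s)=e^{(s-t)A}\bo x
+\int_t^se^{(s-\tau)A}\big[\eta(\tau)\bo\gamma+u(\tau)\bo b\big]d\tau
+\sigma\bo e\int_t^se^{a(s-\tau)}dW(\tau).
\end{equation}
The semigroup is bounded on $[0,T]$ and the Wiener integral is centered, with
bounded variance. Hence $\sup_s\E\|\bo X(s)\|<\infty$ and
\begin{equation}\label{mean}
\E\bo X(s)=e^{(s-t)A}\,\E\bo x+\int_t^se^{(s-\tau)A}\bo F(\tau)\,d\tau,
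\qquad\bo F(\tau)\coloneqq\eta(\tau)\bo\gamma+\E[u(\tau)]\,\bo b,
\end{equation}
where $\bo F\in L^1([t,T];H)$. We define $\mathcal J(t,\bo x,u)$ by the
right-hand side of \eqref{J}, with $X$ replaced by $\bo X^{t,\bo x,u}_0$, and
we set
\[
\mathcal V(t,\bo x)\coloneqq\sup_{u\in\mathcal U}\mathcal J(t,\bo x,u),
\qquad(t,\bo x)\in[0,T]\times H.
\]

The link with \eqref{SDDE} is well known (\cite{VK,GM}, and
\cite[Proposition~2.1]{RR}). We include a proof for completeness.

\begin{pro}\label{prop_equiv}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\lambda\in\R$, $\bo x\in H$, $u\in L^2([t,T];\R)$, and
\begin{equation}\label{D}
D(s)\coloneqq x_1(t-s)+b_0u(s)+\int_t^sb_1(\tau-s)u(\tau)\,d\tau.
\end{equation}
Then, for $s\in[t,T]$,
\[
\Big(e^{(s-t)A_\lambda}\bo x
+\int_t^se^{(s-\tau)A_\lambda}\bo b\,u(\tau)\,d\tau\Big)_0
=e^{\lambda(s-t)}x_0+\int_t^se^{\lambda(s-\rho)}D(\rho)\,d\rho.
\]
\item Let $x\in\R$ and $\bo x=(x,x_1)$, where
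\begin{equation}\label{x1}
x_1(\zeta)\coloneqq\int_{-d}^\zeta b_1(\xi)\delta(\xi-\zeta)\,d\xi,
\qquad\zeta\in[-d,0].
\end{equation}
Then $\bo X^{t,\bo x,u}_0=X^{t,x,u}$ for every $u\in\mathcal U$. Consequently
$V(t,x)=\mathcal V(t,\bo x)$.
\end{enumerate}
\end{pro}

\begin{proof}
(i) By \eqref{semigroup}, the left-hand side equals
\[
e^{\lambda(s-t)}x_0
+\int_t^se^{\lambda(s-\rho)}\big[x_1(t-\rho)+b_0u(\rho)\big]d\rho
+\int_t^s\!\int_\tau^se^{\lambda(s-\rho)}b_1(\tau-\rho)u(\tau)\,d\rho\,d\tau.
\]
As $b_1$ and $u$ are integrable, we may exchange the last two integrals.

(ii) Split the delay integral in \eqref{SDDE} at $\xi=t-s$. The range
$\xi<t-s$ gives $x_1(t-s)$, and the range $\xi\ge t-s$ gives the integral in
\eqref{D}. So the drift in \eqref{SDDE} is $aX+\gamma_0\eta+D$. By (i), applied
pathwise with $\lambda=a$, the first component of \eqref{mild} is the variation
of constants formula for this scalar equation.
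\end{proof}

\section{The Mean Field Game}\label{sec_mfg}

Fix an integrable $\mathcal F_0$-measurable initial state $\bar{\bo X}$ with
values in $H$, and let $\bar{\bo\mu}\coloneqq\E\bar{\bo X}$. Any law $\bar m$
on $H$ with finite first moment can be realized in this way, after enlarging
the probability space and $\mathcal F_0$ if necessary.

\begin{definition}
An equilibrium is a pair $(\tilde m_0,u)$, with
$\tilde m_0\colon[0,T]\to\mathcal P_1(\R)$ continuous and $u\in\mathcal U$,
such that, in the problem determined by $\tilde m_0$, the control $u$ maximizes
$\mathcal J(0,\bar{\bo X},\cdot)$ and $\bo X_0^{0,\bar{\bo X},u}(s)$ has law
$\tilde m_0(s)$ for every $s\in[0,T]$.
\end{definition}

The candidate solution of \cite[(4.5)]{RR} is built from the continuous
functions
\begin{align}
\bo h(t)&\coloneqq\sigma_Te^{-r(T-t)}e^{(T-t)A^*}\bo e
+\int_t^T\sigma_0(s)e^{-r(s-t)}e^{(s-t)A^*}\bo e\,ds,\label{h}\\
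\bar u(t)&\coloneqq\frac{\langle\bo b,\bo h(t)\rangle-\alpha}{2\beta},
\label{ubar}\\
\bo\mu(t)&\coloneqq e^{tA_{a+\gamma_0}}\bar{\bo\mu}
+\int_0^te^{(t-s)A_{a+\gamma_0}}\bo b\,\bar u(s)\,ds,\label{mu}\\
k_\eta(t)&\coloneqq e^{-r(T-t)}\big(c_T+\theta_T\eta(T)\big)\notag\\
&\qquad+\int_t^Te^{-r(s-t)}
\Big(\eta(s)\big(\langle\bo h(s),\bo\gamma\rangle+\theta(s)\big)
+\beta\bar u(s)^2+c(s)\Big)ds.\label{k}
\end{align}
Note that $\bo h$ and $\bar u$ do not depend on $\tilde m_0$, and that
$\beta\bar u^2=(\langle\bo b,\bo h\rangle-\alpha)^2/(4\beta)$. The function $k$
of \cite{RR} corresponds to $\eta=\mu_0$, the first component of $\bo\mu$:
\begin{equation}\label{v}
k\coloneqq k_{\mu_0},\qquad
v(t,\bo x)\coloneqq\langle\bo h(t),\bo x\rangle+k(t).
\end{equation}
We check that this is the only choice of $\eta$ which is consistent with the
control $\bar u$.

\begin{pro}\label{prop_mean}
Let $\eta\colon[0,T]\to\R$ be continuous and let
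$\bo X=\bo X^{0,\bar{\bo X},\bar u}$. Then $\E\bo X_0=\eta$ on $[0,T]$ if and
only if $\eta=\mu_0$. In that case $\E\bo X=\bo\mu$.
\end{pro}

\begin{proof}
Put $y\coloneqq\E\bo X_0$, and let $D$ be given by \eqref{D} with $t=0$,
$\bo x=\bar{\bo\mu}$, $u=\bar u$. Apply Proposition~\ref{prop_equiv}(i) to
\eqref{mean} with $\lambda=a$, and to \eqref{mu} with $\lambda=a+\gamma_0$. We
find that $y$ and $\mu_0$ are absolutely continuous, take the same value at
$0$, and satisfy almost everywhere
\[
y'=ay+\gamma_0\eta+D,\qquad\mu_0'=(a+\gamma_0)\mu_0+D.
\]
Thus $(y-\mu_0)'=a(y-\mu_0)+\gamma_0(\eta-\mu_0)$. If $\eta=\mu_0$, or if
$\eta=y$, this is a homogeneous linear equation for $y-\mu_0$, and so
$y=\mu_0$. This proves the equivalence. The second components of $\E\bo X$ and
$\bo\mu$ always agree, because the second component of \eqref{semigroup} does
not depend on $\lambda$ and vanishes at $\bo x=\bo\gamma$.
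\end{proof}

\section{The verification theorem}\label{sec_verification}

We can now prove \cite[Theorem~4.1]{RR}, which is the case $\eta=\mu_0$ of
formula \eqref{value} below.

\begin{theorem}\label{main}
Let Assumptions~\ref{hp} hold. For every $t\in[0,T]$, every integrable
$\mathcal F_t$-measurable $H$-valued $\bo x$, and every $u\in\mathcal U$,
\begin{equation}\label{identity}
\mathcal J(t,\bo x,u)=\langle\bo h(t),\E\bo x\rangle+k_\eta(t)
-\beta\,\E\int_t^Te^{-r(s-t)}\big(u(s)-\bar u(s)\big)^2ds.
\end{equation}
Hence $u$ is optimal if and only if $u=\bar u$ a.e.\ on $\Omega\times[t,T]$,
and
\begin{equation}\label{value}
\mathcal V(t,\bo x)=\langle\bo h(t),\bo x\rangle+k_\eta(t)
\qquad\forall(t,\bo x)\in[0,T]\times H.
\end{equation}
In particular, $\mathcal V=v$ when $\eta=\mu_0$.
\end{theorem}

\begin{proof}
Let $\nu$ be the finite signed measure on $[0,T]$ obtained by adding to
$\sigma_0(s)\,ds$ a mass $\sigma_T$ at $T$. Taking the scalar product of
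\eqref{h} with $\bo y\in H$ gives
\begin{equation}\label{price}
\langle\bo h(\tau),\bo y\rangle
=\int_{[\tau,T]}e^{-r(s-\tau)}\big(e^{(s-\tau)A}\bo y\big)_0\,\nu(ds).
\end{equation}
Now integrate the first component of \eqref{mean} against
$e^{-r(s-t)}\nu(ds)$, exchange the integrals in $s$ and $\tau$, and use
\eqref{price} with $\bo y=\E\bo x$ and with $\bo y=\bo F(\tau)$:
\begin{equation}\label{fubini}
\int_{[t,T]}e^{-r(s-t)}\,\E\bo X_0(s)\,\nu(ds)
=\langle\bo h(t),\E\bo x\rangle
+\int_t^Te^{-r(\tau-t)}\langle\bo h(\tau),\bo F(\tau)\rangle\,d\tau.
\end{equation}
Fubini's theorem applies because the integrand is bounded by a constant times
$\|\bo F(\tau)\|$, which is integrable.

The left-hand side of \eqref{fubini} is the sum of the two terms of
$\mathcal J$ that contain the state. Substitute \eqref{fubini} for them, and
recall that $\bo F=\eta\bo\gamma+\E[u]\bo b$. The control then appears in
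$\mathcal J$ only through the discounted expected integral of
\[
\big(\langle\bo b,\bo h\rangle-\alpha\big)u-\beta u^2
=\beta\bar u^2-\beta(u-\bar u)^2.
\]
By \eqref{k}, the term $\beta\bar u^2$ and the remaining terms of $\mathcal J$
add up to $\langle\bo h(t),\E\bo x\rangle+k_\eta(t)$. This is \eqref{identity}.
The other assertions follow, since $\beta>0$ and $\bar u$, being deterministic
and continuous, belongs to $\mathcal U$.
\end{proof}

We end by showing that $\eta=\mu_0$ is precisely the equilibrium case.

\begin{corollary}
Under Assumptions~\ref{hp}\,a)--c), the game with integrable initial state
$\bar{\bo X}$ has exactly one equilibrium, controls that agree almost
everywhere being identified. Its control is $\bar u$ and its mean state is
$\bo\mu$. At this equilibrium
\[
\mathcal V(t,\bo x)=v(t,\bo x),\qquad V(t,x)=v\big(t,(x,x_1)\big)
\]
for all $t\in[0,T]$, $\bo x\in H$ and $x\in\R$, where $v$ is given by \eqref{v}
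and $x_1$ by \eqref{x1}.
\end{corollary}

\begin{proof}
At an equilibrium, $u=\bar u$ by Theorem~\ref{main}, and then $\eta=\mu_0$ by
Proposition~\ref{prop_mean}. These two functions determine the process
\eqref{mild}, and hence $\tilde m_0$.

Conversely, define $\bo X$ by \eqref{mild} with $t=0$, $\bo x=\bar{\bo X}$,
$u=\bar u$ and $\eta=\mu_0$, and let $\tilde m_0(s)$ be the law of
$\bo X_0(s)$. Each term of \eqref{mild} is continuous in $s$ with values in
$L^1(\Omega;H)$, so $\tilde m_0$ is continuous. By
Proposition~\ref{prop_mean} we have $\E\bo X=\bo\mu$, so the mean of
$\tilde m_0$ is $\mu_0$. By Theorem~\ref{main} the control $\bar u$ is optimal.
Thus $(\tilde m_0,\bar u)$ is an equilibrium. The formulas for $\mathcal V$ and
$V$ follow from \eqref{value} and Proposition~\ref{prop_equiv}(ii).
\end{proof}

\end{document}
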